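# Polynomial-time sparse approximation up to nearly twice the coherence bound in tight frames of bounded redundancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a dictionary $\Phi$ of mutual coherence $\mu$, the classical guarantees for $\ell_1$-norm minimization and greedy algorithms stop at about $1/(2\mu)$ atoms. We consider $N\le C/\mu$ atoms, for any constant $C$, and supports whose Gram matrices have least eigenvalue at least a constant $a>0$. For any constant $\eta>0$, we compute an $N$-term approximation whose error is within a factor $1+\eta$ of the error on every such support. The running time is a polynomial of degree $O(\log B)$, where $B\ge2$ bounds $\|\Phi\|_2^2$. Under the Exponential Time Hypothesis (ETH), this order is optimal already for $C=2$ and $a=1/4$. Hence, in tight frames of bounded redundancy, a sparsest representation can be found in polynomial time if it has at most $(1-\gamma)/\mu$ terms, for any fixed $\gamma>0$. For a union of a fixed number $L\ge2$ of orthonormal bases, the range extends to $(1-\gamma)\frac{L}{L-1}\mu^{-1}$ terms, and under ETH the constant $\frac{L}{L-1}$ is exact.**

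***Index Terms*—Computational threshold, greedy algorithm, mutual coherence, sparse representation, stable recovery, tight frame, uncertainty principle.**

## I. Introduction

Sparse approximation starts from a signal $y\in\mathbb R^n$ and a dictionary $\Phi=[\phi_1\cdots\phi_m]$ of unit vectors, called atoms. It asks for a few atoms whose span contains $y$ or passes near it. The exact problem is

$$\min_\alpha\ \|\alpha\|_0\quad\text{subject to}\quad\Phi\alpha=y,\tag{1}$$

where $\|\alpha\|_0$ counts nonzeros. Its counterpart for noisy data is

$$\min_\alpha\ \|y-\Phi\alpha\|_2\quad\text{subject to}\quad\|\alpha\|_0\le N.\tag{2}$$

Both are NP-hard [22]. They become easier when the mutual coherence $\mu:=\max_{i\ne j}|\phi_i^T\phi_j|$ is small. If $y$ has a representation with

$$N<\tfrac12(\mu^{-1}+1)\tag{3}$$

terms, then $\ell_1$-norm minimization and the orthogonal greedy algorithm (OGA) both find it [9], [17], [24].

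Donoho, Elad, and Temlyakov [10] proved stability under noise of norm $\epsilon$. Tseng [25] sharpened their results, treated the stepwise projection algorithm, and allowed $\epsilon$ to be underestimated, at a cost that depends on the conditioning of subdictionaries. Cai, Wang, and Xu [5] proved stability throughout (3) and showed that uniqueness can fail at its boundary.

The least squares estimates in [25, Lemma 1 and Theorem 3(a)] hold in a range twice as wide as (3), namely

$$\mu(N-1)<1.\tag{4}$$

There, least squares on the true support has error at most $\epsilon/\sqrt{1-\mu(N-1)}$. What is missing between (3) and (4) is a way to find the support, or an equally good one.

More is known for a union of $L$ orthonormal bases. Any set of fewer than $\frac{L}{L-1}\mu^{-1}$ atoms is then independent, so representations with fewer than half that many terms are unique [17]. For $L=2$, $\ell_1$ minimization succeeds below $(\sqrt2-\frac12)\mu^{-1}$ terms [14], and this constant is sharp [15]. For spikes and sinusoids, Dragotti and Lu [13] reach $\sqrt2\,\mu^{-1}$ terms by Prony's method. Abo Khamis et al. [2] study lists of representations beyond uniqueness and ask for polynomial-time listing algorithms. On the negative side, Çivril [8] proves conditional hardness of (2) at coherence $N^{-1+\gamma}$, for any $\gamma>0$.

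In this paper, we show that the complexity beyond (3) is governed by an upper frame bound $B\ge\|\Phi\|_2^2$. For a tight frame, $\|\Phi\|_2^2$ is the redundancy $m/n$. Call an index set *$a$-conditioned* if $\|\Phi x\|_2^2\ge a\|x\|_2^2$ for every $x$ supported on it. Throughout, the data are rational, $\Lambda$ is the bit length of the input, and $B\ge2$.

Fix $C$, $a$, and $\eta$, and let $\mu N\le C$. In time $\Lambda^{O(\log B)}$ we find an $N$-term approximation whose error is at most $1+\eta$ times the error on any $a$-conditioned set of at most $N$ atoms; see Theorem 2. Nothing is assumed about the conditioning of other sets, and the noise level need not be known. Under ETH, the order $\log B$ cannot be lowered; see Theorem 3.

For bounded $B$, this has two consequences. First, (1) is solvable in polynomial time in the range (4), up to any fixed relative margin; see Corollary 2. Second, if $\mu N$ is bounded and some decoder recovers all $N$-sparse vectors with bounded noise amplification, then a polynomial-time decoder does too; see Corollary 3.

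For unions of $L$ orthonormal bases, Corollary 2 and Theorem 4 place the threshold of polynomial-time solvability at $\frac{L}{L-1}\mu^{-1}$, under ETH. For pairs of bases it is $2/\mu$. Letting $L$ grow shows that the constant $1$ in (4) is the largest that works for every bounded redundancy.

Our polynomials have large degree. The results determine what is tractable in principle and do not provide a practical solver.

## II. Notations and Norms

Let $G:=\Phi^T\Phi$ and $E:=G-I$. For an index set $\mathcal J$, we write $\mathcal J_c$ for its complement and $x_{\mathcal J}$ for $x$ with its entries outside $\mathcal J$ set to zero. The coordinate vectors are $e_i$.

We use a weighted form of coherence. Let $w_1,\dots,w_m>0$, $C\ge1$, and $0<a\le1$, and assume

$$\|\Phi\|_2^2\le B,\qquad|E_{ij}|\le Cw_iw_j\quad\forall i,j.\tag{5}$$

Put $\omega(\mathcal J):=\sum_{j\in\mathcal J}w_j^2$. A set $\mathcal S$ is *admissible* if $\omega(\mathcal S)\le1$ and $\mathcal S$ is $a$-conditioned. The main example is $w_j\approx N^{-1/2}$ and $C\approx\mu N$.

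Define

$$\|x\|_w:=\sum_jw_j|x_j|,\qquad\|x\|_+:=\|x\|_2+\|x\|_w,$$

and let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_+$. The set of heavy entries and the soft threshold are

$$\mathcal H_\lambda(x):=\{j:|x_j|>\lambda w_j\},\qquad \mathrm{st}_\lambda(x)_j:=\operatorname{sign}(x_j)\max\{|x_j|-\lambda w_j,0\}.$$

We often use

$$\|x_{\mathcal J}\|_w\le\sqrt{\omega(\mathcal J)}\,\|x\|_2,\qquad\omega(\mathcal H_\lambda(x))\le\|x\|_2^2/\lambda^2.$$

The dual ball of a sum of norms is the sum of the dual balls. Hence $\|v\|_*\le\lambda$ if and only if

$$v=v'+v''\quad\text{with}\quad|v'_j|\le\lambda w_j\ \ \forall j,\qquad\|v''\|_2\le\lambda.\tag{6}$$

This is equivalent to $\|\mathrm{st}_\lambda(v)\|_2\le\lambda$. Setting entries to zero increases none of these norms.

Let $\mathcal Z_t$ be the set of averages of $t$ vectors from $\{0,\pm e_1/w_1,\dots,\pm e_m/w_m\}$, with repetition allowed. It has at most $(2m+1)^t$ members. Part (c) below is Maurey's sampling argument [23], with a sample size that depends on the weight of a set instead of on $m$.

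*Lemma 1:* Under (5), the following hold.

(a) $\|Ex\|_*\le C\|x\|_w$, $\ \|\Phi x\|_2\le\sqrt C\|x\|_+$, and $\|\Phi^Tr\|_*\le\sqrt C\|r\|_2$.

(b) If $\omega(\operatorname{supp}\alpha)\le1$ and $\|c-\alpha\|_*\le\lambda$, then $\|\mathrm{st}_\lambda(c)-\alpha\|_2\le3\lambda$.

(c) Let $W\ge1$, $0<\lambda\le1$, and

$$t\ge2(C/\lambda)^2\ln(8C^2W/\lambda^2).\tag{7}$$

If $\|x\|_w\le1$ and $\omega(\mathcal P)\le W$, then some $z\in\mathcal Z_t$ has $\|(E(x-z))_{\mathcal P}\|_*\le\lambda$.

*Proof:* (a) By (5), $|(Ex)_j|\le Cw_j\|x\|_w$ and $\|\Phi x\|_2^2\le\|x\|_2^2+C\|x\|_w^2$. These give the first two bounds. The third is dual to the second.

(b) Split $c-\alpha$ as in (6). The vector $\mathrm{st}_\lambda(\alpha+v')$ vanishes off $\operatorname{supp}\alpha$, and its $j$th entry is within $2\lambda w_j$ of $\alpha_j$. Since $\mathrm{st}_\lambda$ is nonexpansive, $v''$ adds at most $\lambda$ to the error.

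(c) Draw $\operatorname{sign}(x_i)e_i/w_i$ with probability $w_i|x_i|$, and $0$ with the remaining probability. The average $z$ of $t$ independent draws has mean $x$. The $j$th entry of $E(x-z)$ has magnitude at most $2Cw_j$. By Hoeffding's inequality, this magnitude exceeds $\lambda w_j$ with probability at most $2\exp(-t\lambda^2/(2C^2))$. Therefore

$$\mathbb E\,\|\mathrm{st}_\lambda((E(x-z))_{\mathcal P})\|_2^2\le8C^2W\exp(-t\lambda^2/(2C^2))\le\lambda^2.\qquad\blacksquare$$

## III. Sparse Representation from Sampled Greedy Steps

Fix an admissible set $\mathcal S$, unknown to the algorithm. Let $\alpha$ be the least squares coefficient vector of $y$ on $\mathcal S$, and put

$$r:=y-\Phi\alpha,\qquad\sigma:=\|r\|_2.$$

Then $(\Phi^Tr)_{\mathcal S}=0$.

We maintain a vector $\beta$ with $\|\beta-\alpha\|_2\le\rho$ and repeatedly halve $\rho$. At all but a bounded number of scales, a stagewise version of the OGA step, similar to that of [12], suffices. Let

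$$g:=\frac{a}{432C^2}.$$

Call $\rho$ *quiet* if $\tau(\rho)\le g\rho$, where

$$\tau(\rho):=\sum_{j:\,|\alpha_j|\le2\rho w_j/g}w_j|\alpha_j|.$$

*Lemma 2:* (a) For any $\rho_0>0$, at most $4/g^2$ of the numbers $\rho_k=2^{-k}\rho_0$, $k\ge0$, are not quiet.

(b) Suppose that $\rho$ is quiet, $\|\beta-\alpha\|_2\le\rho$, and $\sigma\le g\rho$. Then $\mathcal J:=\mathcal H_{\rho/g}(\beta)$ is $(a/2)$-conditioned. If $x$ is the least squares coefficient vector of $y$ on $\mathcal J$, then

$$c:=x+\Phi^T(y-\Phi x)\tag{8}$$

satisfies $\|c-\alpha\|_*\le\rho/12$.

*Proof:* (a) An index $j$ with $\alpha_j\ne0$ contributes to $\tau(\rho_k)$ only if $\rho_k\ge g|\alpha_j|/(2w_j)$. Summing a geometric series for each $j$ gives

$$\sum_k\frac{\tau(\rho_k)}{\rho_k}\le\sum_{j\in\mathcal S}\frac{4w_j^2}{g}\le\frac4g.$$

Each scale that is not quiet contributes more than $g$ to this sum.

(b) Since $\mathcal J\setminus\mathcal S\subseteq\mathcal H_{\rho/g}(\beta-\alpha)$, we have $\omega(\mathcal J\setminus\mathcal S)\le g^2$, and so $\omega(\mathcal J)\le2$. Split any $u$ supported on $\mathcal J$ into $u'=u_{\mathcal S}$ and $u''=u_{\mathcal S_c}$. By (5),

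$$u^TGu\ge a\|u'\|_2^2+(1-Cg^2)\|u''\|_2^2-2Cg\|u'\|_2\|u''\|_2\ge(a-2Cg)\|u\|_2^2.$$

This proves the first claim.

If $j\notin\mathcal J$ and $|\alpha_j|>2\rho w_j/g$, then $|\alpha_j-\beta_j|\ge|\alpha_j|/2\ge\rho w_j/g$. For such $j$ we get $w_j|\alpha_j|\le2g|\alpha_j-\beta_j|^2/\rho$. Hence

$$\|\alpha_{\mathcal J_c}\|_w\le\tau(\rho)+2g\rho\le3g\rho.$$

By Lemma 1(a), the vector $v:=E\alpha_{\mathcal J_c}+\Phi^Tr$ has $\|v\|_*\le4Cg\rho$.

Now take $u:=x-\alpha_{\mathcal J}$. The normal equations give

$$\tfrac a2\|u\|_2^2\le u^TGu=u^Tv\le(1+\sqrt2)\|u\|_2\|v\|_*,$$

so $\|u\|_2\le5\|v\|_*/a$. Finally, $c-\alpha=v-Eu$, whence

$$\|c-\alpha\|_*\le\|v\|_*+\sqrt2\,C\|u\|_2\le\frac{9C}{a}\cdot4Cg\rho=\frac{\rho}{12}.\qquad\blacksquare$$

At the remaining scales we enumerate samples. Applied to all $m$ coordinates, such an enumeration needs about $\log m$ samples and takes quasi-polynomial time, as in [20]. We want a bounded number of guesses to gain any constant factor, as happens for hidden cliques in [4].

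The next lemma is the main step. It grows a pool $\mathcal P$ of weight $O(B)$ that holds nearly all of $\alpha$. If part of $\alpha$ lies outside the pool, the conditioning of $\mathcal S$ forces that part to correlate with the pool. This correlation can be sampled on the pool alone, and it leads back to the missing atoms.

Given $\beta$ and $\rho$, write

$$\bar\beta:=\beta_{\mathcal H_\rho(\beta)},\qquad b:=\Phi^T(y-\Phi\bar\beta),\qquad d:=\alpha-\bar\beta.$$

Then $b=Gd+\Phi^Tr$. If $\|\beta-\alpha\|_2\le\rho$, then

$$\omega(\mathcal S\cup\mathcal H_\rho(\beta))\le2,\qquad\|d\|_2\le2\rho,\qquad\|d\|_w\le3\rho.\tag{9}$$

Indeed, $\mathcal H_\rho(\beta)\setminus\mathcal S\subseteq\mathcal H_\rho(\beta-\alpha)$, and the entries of $\beta$ removed inside $\mathcal S$ have norm at most $\rho$.

*Lemma 3:* Let $0<\xi\le1$. From $\Phi,y,\beta,\rho$ one can compute at most $(2m+1)^{K\log B}$ pairs $(\mathcal P,v)$, in polynomial time per pair, where $K$ is bounded by a polynomial in $C/(a\xi)$. Each pair has $\mathcal P\supseteq\operatorname{supp}\bar\beta\cup\operatorname{supp}v$. For every admissible $\mathcal S$ with $\|\beta-\alpha\|_2\le\rho$ and $\sigma\le\rho$, some pair satisfies

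$$\|\alpha_{\mathcal P_c}\|_2\le\xi\rho,\qquad\|(Ed)_{\mathcal P}-v\|_*\le\xi\rho.\tag{10}$$

*Proof:* Set

$$\nu:=\frac{a\xi}{40},\qquad p:=\left\lceil\frac{16C^2}{\nu^2}\ln\frac4{\xi^2}\right\rceil,\qquad W:=\frac{4(p+1)BC}{\nu^2}.$$

Let $t$ be the least integer satisfying (7) with $\lambda=\nu$. Start from

$$\mathcal P:=\mathcal H_\rho(\beta)\cup\mathcal H_{20\nu\rho}(b).$$

An *enlargement* by $z\in\mathcal Z_t$ is the update

$$x:=\mathrm{st}_{2\nu}((Ez)_{\mathcal P}),\qquad s:=Gx/\|x\|_+,\qquad\mathcal P\leftarrow\mathcal P\cup\mathcal H_{\nu/2}(s).$$

It is permitted when $x\ne0$. The comparisons involved can be made exactly by squaring.

Try all sequences of at most $p$ enlargements. For each resulting pool and each $z\in\mathcal Z_t$, output $(\mathcal P,\,3\rho(Ez)_{\mathcal P})$. There are at most $(2m+1)^{t(p+2)}$ outputs. As $B$ enters $t$ only through $\ln W$, this count has the stated form.

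We first bound the weights of the pools. By (9) and Lemma 1(a), $\|\Phi d+r\|_2\le6\sqrt C\rho$, so $\|b\|_2^2\le36BC\rho^2$. The initial pool thus has weight at most $2+BC/\nu^2\le4BC/\nu^2$. In an enlargement, $\|s\|_2^2\le BC$, so the weight grows by at most $4BC/\nu^2$. Hence every pool has weight at most $W$.

Next, suppose that the current pool has $\|\alpha_{\mathcal P_c}\|_2>\xi\rho$. Put

$$q:=\alpha_{\mathcal P_c}/\|\alpha_{\mathcal P_c}\|_2,\qquad h:=(Gq)_{\mathcal P}=(Eq)_{\mathcal P}.$$

Since $q$ is supported on $\mathcal S\setminus\mathcal P$, we have $\|q\|_w\le1$, $q^T\Phi^Tr=0$, and $q^Tb\le20\nu\rho$. Also $d=\alpha_{\mathcal P_c}+d_{\mathcal P}$. The conditioning of $\mathcal S$ now gives

$$20\nu\rho\ \ge\ q^TG\alpha_{\mathcal P_c}+h^Td_{\mathcal P}\ \ge\ 40\nu\rho-5\rho\|h\|_*.$$

Therefore $\|h\|_*\ge4\nu$.

By Lemma 1(c), there is $z\in\mathcal Z_t$ such that $\tilde h:=(Ez)_{\mathcal P}$ has $\|\tilde h-h\|_*\le\nu$. Consider the enlargement by this $z$. Since $\|\tilde h\|_*>2\nu$, we have $\|x\|_2>2\nu$, and

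$$x^T\tilde h=\|x\|_2^2+2\nu\|x\|_w\ge2\nu\|x\|_+.$$

Thus $q^Ts=h^Tx/\|x\|_+\ge\nu$.

Let $\mathcal A:=\mathcal H_{\nu/2}(s)$. The indices outside $\mathcal A$ contribute at most $\nu/2$ to $q^Ts$, and Lemma 1(a) gives $\|s\|_*\le C$. Hence

$$\nu/2\le q_{\mathcal A}^Ts\le C\|q_{\mathcal A}\|_+\le2C\|q_{\mathcal A}\|_2.$$

This enlargement therefore multiplies $\|\alpha_{\mathcal P_c}\|_2^2$ by at most $1-\nu^2/(16C^2)$. Initially $\|\alpha_{\mathcal P_c}\|_2\le\|d\|_2\le2\rho$. So at most $p$ suitable enlargements give the first bound in (10).

For the resulting pool, apply Lemma 1(c) to $d/(3\rho)$. This gives the second bound, since $3\nu\le\xi$. ■

Suppose that (10) holds with $\xi=1/48$ and that $24\sqrt C\sigma\le\rho$. Since $\bar\beta+b=\alpha+Ed+\Phi^Tr$, the vector

$$c:=(\bar\beta+b)_{\mathcal P}-v\tag{11}$$

satisfies

$$\|c-\alpha\|_*\le2\xi\rho+\sqrt C\sigma\le\rho/12.\tag{12}$$

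We combine the two kinds of steps in a sampled greedy algorithm (SGA).

**SGA:**

0. Input $\delta>0$. Let $R\ge0$ be the least integer with $2^R\delta\ge\|y\|_2$, and set $\rho_0:=24(C/a)2^R\delta$. Choose a number of rounds, at most $R+\log_2(C/a)+2$, and mark at most $5/g^2$ of them. Initialize $\beta\leftarrow0$ and $\rho\leftarrow\rho_0$.
1. In an unmarked round, compute $c$ by (8). In a marked round, choose a pair from Lemma 3 with $\xi=1/48$, and compute $c$ by (11).
2. Set $\beta\leftarrow\mathrm{st}_{\rho/12}(c)$, with entries rounded to multiples of $\rho/(4m)$. Set $\rho\leftarrow\rho/2$. After the last round, output $(\beta,\rho)$. Otherwise go to Step 1.

All choices are tried. A run is abandoned if it meets a singular least squares problem or if $\|\beta\|_2>2\rho_0$.

*Theorem 1:* Assume (5). The SGA runs in time $\Lambda^{K\log B}$, where $K$ is bounded by a polynomial in $C/a$. For every admissible $\mathcal S$, with $\bar\sigma:=\max\{\sigma,\delta\}$, some output satisfies

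$$\|\beta-\alpha\|_2\le\rho,\qquad\bar\sigma\le\rho\le24\sqrt C\,\bar\sigma.\tag{13}$$

In particular, if $\alpha^o$ has admissible support, $\|y-\Phi\alpha^o\|_2\le\epsilon$, and $\delta\le\epsilon$, then some output satisfies

$$\|\beta-\alpha^o\|_2\le\left(a^{-1/2}+24\sqrt C\right)\epsilon.\tag{14}$$

*Proof:* There are $O(\Lambda)$ rounds, of which at most $5/g^2$ are marked. By Lemma 3, the number of runs is at most $\Lambda^{K\log B}$ for a suitable $K$. The rounding and the bound on $\|\beta\|_2$ keep all bit lengths polynomial. This gives the running time.

Fix $\mathcal S$, and consider the runs that stop as soon as $\rho<24\sqrt C\bar\sigma$. This takes at least one round, because $\sigma\le\|y\|_2$, and no more rounds than Step 0 allows. Mark the rounds in which $\rho$ is not quiet or $\sigma>g\rho$. There are at most $4/g^2$ of the first kind and $1+\log_2(1/g)\le1/g^2$ of the second.

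Initially $\|\alpha\|_2\le\|y\|_2/\sqrt a\le\rho_0$. Suppose that $\|\beta-\alpha\|_2\le\rho$ at the start of a round. Then Lemma 2(b), or (12) with a suitable pair, gives $\|c-\alpha\|_*\le\rho/12$. By Lemma 1(b), thresholding leaves an error of at most $\rho/4$. Rounding adds at most $\rho/4$. The invariant is preserved and the run is not abandoned, which proves (13).

For (14), take $\mathcal S=\operatorname{supp}\alpha^o$. Then $\sigma^2+\|\Phi(\alpha-\alpha^o)\|_2^2\le\epsilon^2$, so $\bar\sigma\le\epsilon$ and $\|\alpha-\alpha^o\|_2\le\epsilon/\sqrt a$. ■

The first term in (14) is the known-support bound of [25, Theorem 3(a)] when $a=1-\mu(N-1)$. Underestimating the noise affects only the running time, through $\log(1/\delta)$.

*Corollary 1:* Under (5), all solutions of $\Phi\alpha=y$ with admissible support can be listed in time $\Lambda^{K\log B}$, with $K$ bounded by a polynomial in $C/a$.

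*Proof:* By Cramer's rule, the nonzero entries of these solutions have magnitude at least some known $\zeta=2^{-\mathrm{poly}(\Lambda)}$. Run the SGA with $\delta=\zeta/(50C)$. By (13), each such support equals $\{j:|\beta_j|>\zeta/2\}$ for some output $\beta$. Test each of these sets for admissibility and solve the corresponding linear system. ■

## IV. Near-Best Approximation from Rounding

Theorem 1 locates $\alpha$ to within a multiple of the residual. One more pool and a convex program turn this into a nearly optimal approximation with no extra atoms.

*Theorem 2:* Let $C\ge1$ and $a,\eta\in(0,1]$. Assume $\|\Phi\|_2^2\le B$ and $\mu N\le C$. In time $\Lambda^{K\log B}$, with $K$ bounded by a polynomial in $C/(a\eta)$, one can compute $x$ with $\|x\|_0\le N$ such that

$$\|y-\Phi x\|_2\le(1+\eta)\|y-\Phi\alpha^o\|_2\tag{15}$$

for every $\alpha^o$ whose support is $a$-conditioned and has at most $N$ elements.

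*Proof:* Take $w_j=w:=1/\lceil\sqrt N\rceil$. Then (5) holds with $4C$ in place of $C$, and $\mathcal S:=\operatorname{supp}\alpha^o$ is admissible. We generate candidates with at most $N$ nonzeros and return one with the least residual. It suffices that some candidate has residual at most $(1+\eta)\sigma$.

If $\sigma=0$, Corollary 1 supplies such a candidate. Otherwise $\sigma^2$ is a nonzero ratio of Gram determinants, so $\sigma\ge\delta$ for some known $\delta=2^{-\mathrm{poly}(\Lambda)}$.

Let $\xi:=c_1\eta/C^2$, where $c_1>0$ is a small absolute constant. If $\mu>\xi$, then $N\le C/\xi$, and exhaustive search meets the time bound. So assume $\mu\le\xi$.

We process every output of the SGA together with every pair from Lemma 3. One combination satisfies (9), (10), and $\sigma\le\rho\le48\sqrt C\sigma$. We analyze that combination.

For $j\in\mathcal P$, define the grid

$$\mathcal V_j:=\{0\}\cup\{\bar\beta_j+i\xi\rho/m:\ i\in\mathbb Z,\ |i|\le2m/\xi\}.$$

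Obtain $\hat x$ from $\alpha_{\mathcal P}$ by moving each nonzero entry toward $\bar\beta_j$ until it lies in $\mathcal V_j$. Then $\hat x$ is supported on $\mathcal S$, and $\|\hat x-\alpha\|_2\le2\xi\rho$. Also $\hat d:=\hat x-\bar\beta$ has $|\hat d_j|\le|d_j|$ for all $j$. By (10) and Lemma 1(a),

$$\|(E\hat d)_{\mathcal P}-v\|_*\le\lambda:=9C\xi\rho.\tag{16}$$

Let $f(x):=\|y-\Phi x\|_2^2$. For $x$ supported on $\mathcal P$, and with $u:=x-\bar\beta$,

$$f(x)=F(x)+u^T((Eu)_{\mathcal P}-v),\qquad F(x):=f(\bar\beta)+(v-2b)^Tu+\|u\|_2^2.\tag{17}$$

The function $F$ is separable. Consider the following program. Its variables are vectors $v',v''$ and the distributions of random variables $X_j\in\mathcal V_j$, $j\in\mathcal P$. We put $X_j=0$ off $\mathcal P$ and $\bar x:=\mathbb EX$.

$$\begin{aligned}
\text{minimize}\quad&\mathbb EF(X)+(\rho/\lambda)\|v''\|_2^2\\
\text{subject to}\quad&\mathbb E\|X\|_0\le N,\quad\mathbb E\|X-\bar\beta\|_2^2\le4\rho^2,\quad\mathbb E\|X-\bar\beta\|_w\le3\rho,\\
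&(E(\bar x-\bar\beta))_{\mathcal P}-v=v'+v'',\quad\|v'\|_\infty\le\lambda w.
\end{aligned}$$

Every expectation is linear in the probabilities. This is therefore a convex quadratic program with linear constraints, which can be solved exactly in polynomial time [19].

By (9), (16), and (17), the constant choice $X=\hat x$ is feasible with value at most $F(\hat x)+\rho\lambda\le f(\hat x)+6\rho\lambda$. At any feasible point, (17) gives

$$f(\bar x)\le F(\bar x)+3\rho\lambda+2\rho\|v''\|_2\le F(\bar x)+4\rho\lambda+(\rho/\lambda)\|v''\|_2^2.$$

Since $\mathbb EF(X)=F(\bar x)+\sum_j\operatorname{Var}X_j$, an optimal point satisfies

$$f(\bar x)+\sum_j\operatorname{Var}X_j\le f(\hat x)+10\rho\lambda.\tag{18}$$

We finish by pipage rounding [3]. Let $\pi_j:=\Pr(X_j\ne0)$. Let $\kappa_j:=\bar x_j/\pi_j$, or $0$ if $\pi_j=0$. Then $\operatorname{Var}X_j\ge\pi_j(1-\pi_j)\kappa_j^2$. With $\kappa$ fixed, define

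$$\Theta(\pi):=f\big((\pi_j\kappa_j)_j\big)+(1+\mu)\sum_j\pi_j(1-\pi_j)\kappa_j^2.$$

Because $\|\Phi u\|_2^2\le(1+\mu)\|u\|_2^2$ when $\|u\|_0\le2$, the function $\Theta$ is concave in any two coordinates.

While $\pi$ has two fractional entries $i,j$, move along $e_i-e_j$ to the better end of the segment inside $[0,1]^m$. If one fractional entry remains, move it to the better of $0$ and $1$. These moves do not increase $\Theta$. Since $\sum_j\pi_j\le N$ before the last move and $N$ is an integer, the final $\pi$ has at most $N$ ones.

The candidate $x_j:=\pi_j\kappa_j$ has $f(x)=\Theta(\pi)$, so (18) gives

$$f(x)\le(1+\mu)(f(\hat x)+10\rho\lambda).$$

By Lemma 1(a), $\sqrt{f(\hat x)}\le\sigma+8\sqrt C\xi\rho$. Using $\rho\le48\sqrt C\sigma$ and $\mu\le\xi$, we obtain $f(x)\le(1+O(C^2\xi))\sigma^2$ with an absolute implied constant. For small enough $c_1$, this proves (15). ■

*Corollary 2:* Fix $\gamma,\eta\in(0,1)$, $B\ge2$, and an integer $L\ge2$. Suppose that one of the following holds.

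(a) $\|\Phi\|_2^2\le B$ and $\mu(N-1)\le1-\gamma$.

(b) $\Phi$ is a union of $L$ orthonormal bases and $\mu N\le(1-\gamma)\frac{L}{L-1}$.

Then (2) can be solved to within a factor $1+\eta$ in polynomial time. All representations of $y$ with at most $N$ terms can also be listed in polynomial time. In particular, (1) can be solved whenever its optimal value is at most $N$.

*Proof:* In both cases $\mu N\le2$, and in (b) $\|\Phi\|_2^2=L$. Let $\|x\|_0\le N$. In case (a), $|x^TEx|\le\mu(N-1)\|x\|_2^2$. In case (b), let $x^{(l)}$ be the part of $x$ in the $l$th basis. Then

$$|x^TEx|\le\mu\Big(\|x\|_1^2-\sum_l\|x^{(l)}\|_1^2\Big)\le\mu N\Big(1-\frac1L\Big)\|x\|_2^2.$$

So every set of at most $N$ atoms is $\gamma$-conditioned. Apply Theorem 2 and Corollary 1. ■

*Corollary 3:* Fix $B,C,a,\eta$. Suppose that $\|\Phi\|_2^2\le B$, $\mu N\le C$, and every set of at most $2N$ atoms is $a$-conditioned. Then a polynomial-time decoder, which is not given $\epsilon$, returns $x$ with

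$$\|x-\alpha^o\|_2\le(2+\eta)\epsilon/\sqrt a$$

whenever $\|\alpha^o\|_0\le N$ and $\|y-\Phi\alpha^o\|_2\le\epsilon$.

*Proof:* By (15), $\|\Phi(x-\alpha^o)\|_2\le(2+\eta)\epsilon$. Also $\|x-\alpha^o\|_0\le2N$. ■

These results relate to earlier work as follows.

1. Corollary 3 is optimal to within the factor $2+\eta$ among all decoders. Let $a$ be the best constant, attained by a $2N$-sparse vector $h$. Write $h=\alpha'-\alpha''$ with $N$-sparse parts, and let $y=\Phi(\alpha'+\alpha'')/2$. Both parts fit $y$ with $\epsilon=\sqrt a\|h\|_2/2$, so any estimate is at least $\epsilon/\sqrt a$ from one of them.

2. Restricted isometry results need no bound on $\mu N$, but they require more than stable injectivity. The sharp condition for $\ell_1$ minimization is an isometry constant of order $2N$ below $1/\sqrt2$ [6]. The analysis of the OGA in [26] requires well-conditioned sets of size a larger multiple of $N$. The pairs of bases in [15] show that $\ell_1$ minimization can fail under the hypotheses of Corollary 3.

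3. For $\mu N$ below a small constant, the $N$-term approximations in [16], [24] have a factor $\sqrt{1+O(\mu N^2)}$, which is of order $\sqrt N$ when $\mu N$ is constant. Livshitz [21] obtains the factor $3$ with $2N$ atoms when $\mu N\le1/20$. For bounded $B$, Corollary 2 gives $1+\eta$ with $N$ atoms, in a larger range and at a much higher cost.

4. The weights in (5) also cover unbalanced sparsity. Take two orthonormal bases and positive integers $N_1,N_2$ with $\mu\sqrt{N_1N_2}\le1-\gamma$. Give the atoms of basis $l$ the weight $1/\lceil\sqrt{2N_l}\rceil$. Then (5) holds with $B=2$ and $C=8$, and every set with at most $N_l$ atoms from basis $l$ is admissible with $a=\gamma$. For fixed $\gamma$, Corollary 1 lists all such representations in polynomial time. This approaches the Donoho–Stark bound $N_1N_2<\mu^{-2}$ [11] with both supports unknown.

## V. Limits of Polynomial-Time Recovery

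ETH asserts that 3-SAT with $v$ variables cannot be decided in time $O(2^{cv})$, for some $c>0$. By the sparsification lemma [18] and the usual splitting of variables, the same then holds, with a smaller $c$, for formulas with at most three literals per clause and three occurrences per variable. All formulas below have this form.

We first encode satisfiability as the search for a subgroup. As in [1], the reduction has superpolynomial size. Let $q$ be a power of $2$. For $u\in\mathbb F_q^k$ and $z=(z_1,\dots,z_k)\in(\mathbb F_q^b)^k$, write $u\cdot z:=\sum_iu_iz_i$.

*Lemma 4:* Let a formula have $v\le h^2b$ variables, where $h,b$ are positive integers, and put $k:=10h$. In time $q^{O(kb)}$ one can construct

$$\mathcal A\subseteq\{(u,z)\in\mathbb F_q^k\times(\mathbb F_q^b)^k:\ u\ne0,\ u\cdot z=0\}$$

such that $\mathcal A\cup\{0\}$ contains an additive subgroup of order $q^k$ if and only if the formula is satisfiable.

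*Proof:* Divide the variables into $h$ groups and the clauses into $3h$ groups, each of size at most $hb$. Each occurrence of a variable in a clause is an edge between two groups. This multigraph has degree at most $3hb$. Color its edges properly and greedily with $6hb$ colors $(l,s)$, where $l\le6h$ and $s\le b$.

Consider symmetric $k\times k$ arrays $Z$ with zero diagonal and entries in $\{0,1\}^b$. The rows are indexed by the variable groups, the clause groups, and the $6h$ values of $l$. An occurrence that joins groups $i,j$ and has color $(l,s)$ owns bit $s$ of $Z_{il}$ and bit $s$ of $Z_{jl}$. No bit has two owners. Impose the following conditions on rows.

- In row $l$, the two bits of each occurrence agree.
- In the row of a variable group, the bits belonging to the same variable agree.
- In the row of a clause group, the bits satisfy the clauses.

Let $\mathcal C_i\subseteq(\{0,1\}^b)^k$ be the set of permitted values of row $i$. An array with all rows permitted exists if and only if the formula is satisfiable.

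Let $\mathcal A$ consist of the pairs with $u\ne0$ and $u\cdot z=0$, subject to $z\in\mathcal C_i$ when $u=e_i$. Given a permitted array, $\{(u,Zu)\}$ is a subgroup of the required kind, because $u\cdot Zu=0$ in characteristic $2$.

Conversely, such a subgroup projects injectively onto its first component, and so bijectively onto $\mathbb F_q^k$. It is the graph of an additive map. Take the image of $e_i$ as row $i$ of $Z$. The condition $u\cdot z=0$ at $u=e_i$ gives $Z_{ii}=0$, and at $u=e_i+e_j$ it gives $Z_{ij}=Z_{ji}$. Thus $Z$ is a permitted array. ■

Subgroups are the extremal cases of the uncertainty principle [11]. Let $X$ be an elementary abelian $2$-group of order $M^2$. The Walsh basis of $\mathbb R^X$ consists of the functions $\chi/M$, where $\chi$ is a character.

*Lemma 5:* If $f\ne0$ has $n_1$ and $n_2$ nonzero coefficients in two orthonormal bases whose mutual inner products are $\pm1/M$, then $n_1n_2\ge M^2$. For the spike and Walsh bases, if $n_1+n_2\le2M$ and $f(0)\ne0$, then $\operatorname{supp}f$ is a subgroup of order $M$. Conversely, the indicator of a subgroup $V$ of order $M$ equals $\sum_{\chi\in V^\perp}\chi/M$, a sum of $M$ Walsh functions.

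*Proof:* The block of the change-of-basis matrix on the two supports has operator norm $1$ and Frobenius norm $\sqrt{n_1n_2}/M$. This proves the inequality.

If $n_1+n_2\le2M$, then $n_1=n_2=M$. The two norms agree, so the block has rank one. Since every character equals $1$ at $0$, the $M$ characters in the block agree with each other at every point of $\operatorname{supp}f$. The points where they all agree form a subgroup of order at most $M$, which must therefore be $\operatorname{supp}f$. The last claim is the orthogonality of characters. ■

*Theorem 3:* Assume ETH. There is $c_0>0$ such that, for every sufficiently large $B$, the following task has no algorithm with running time $O(\Lambda^{c_0\log B})$. The input is $\Phi,y,N$ with $\|\Phi\|_2^2\le B$ and $\mu N\le2$, where $y$ has an $N$-term representation on a $\frac14$-conditioned support. The task is to find a representation with at most $N$ terms.

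*Proof:* Apply Lemma 4 with $q=2$, $h=\lfloor(\log_2B-1)/10\rfloor$, and $b=\lceil v/h^2\rceil$. Let $X'$ be the ambient group of $\mathcal A$, and let $M:=2^{kb}$, which is a perfect square. Choose an elementary abelian $2$-group $W$ of order $M/2^k$. Then $X:=W\oplus X'$ has order $M^2$. Put

$$\theta:=\frac{4M-1}{4M+1},\qquad s:=\frac{4\sqrt M}{4M+1},$$

so that $\theta^2+s^2=1$ and $\theta^2\le s^2M\le1$. In $\mathbb R^X\times\mathbb R$, take the atoms

$$(e_x,0)\quad(x\in W+\mathcal A),\qquad(\theta\chi/M,\ s)\quad(\chi\in W^\perp).$$

Let $y:=(\theta1_W,\ sM)$ and $N:=2M-|W|$. Then $\mu\le1/M$, so $\mu N\le2$. Since $|W^\perp|=2^kM$, we have $\|\Phi\|_2^2\le2+2^k\le B$.

Let $\beta_\chi$ be the coefficients of the second family in a representation of $y$, and put $f:=\sum_\chi\beta_\chi\chi/M$. Then $f=1$ on $W$, and the spikes must cancel $\theta f$ off $W$. The last coordinate is then correct automatically. In the notation of Lemma 5, the representation has $n_1-|W|+n_2$ terms.

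It follows from Lemma 5 that an $N$-term representation exists exactly when some subgroup $V$ of order $M$ satisfies $W\subseteq V\subseteq W+(\mathcal A\cup\{0\})$. Passing to $V/W$, this happens exactly when the formula is satisfiable.

We check the conditioning of the support given by $f=1_V$. Let $\alpha$ be a coefficient vector on the spikes in $V\setminus W$, and $\beta$ one on the characters in $V^\perp$. Put $\zeta_1:=\sum\alpha_x/\sqrt M$ and $\zeta_2:=\sum\beta_\chi/\sqrt M$. Then $|\zeta_1|\le\|\alpha\|_2$ and $|\zeta_2|\le\|\beta\|_2$. Using $2\theta|\zeta_1\zeta_2|\le\frac34\zeta_1^2+\frac43\theta^2\zeta_2^2$, the Gram form satisfies

$$\|\alpha\|_2^2+\theta^2\|\beta\|_2^2+s^2M\zeta_2^2+2\theta\zeta_1\zeta_2\ \ge\ \tfrac14\|\alpha\|_2^2+\tfrac23\theta^2\|\beta\|_2^2.$$

Since $\theta^2\ge3/8$, the support is $\frac14$-conditioned.

For fixed $B$ and large $v$, the construction time and $\Lambda$ are $2^{O(v/\log B)}$, with an absolute implied constant. Run the supposed algorithm for its allotted time and check its output. This decides the formula in time $2^{O(v/\log B)}+2^{O(c_0v)}$, contradicting ETH when $c_0$ is small and $B$ is large. ■

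The last theorem shows that the margin $\gamma$ in Corollary 2(b) cannot be removed.

*Theorem 4:* Assume ETH and fix $L\ge2$. For unions of $L$ orthonormal bases with $N<\frac{L}{L-1}\mu^{-1}$, no algorithm decides in time $\Lambda^{o(\log\Lambda)}$ whether $y$ has a representation with at most $N$ terms. Consequently, none solves (2) in that time to within any finite factor.

*Proof:* Fix a power $q\ge L$ of $2$. Apply Lemma 4 with $b=1$ and $h=\lceil\sqrt v\rceil$. Let $X:=\mathbb F_q^k\times\mathbb F_q^k$ and $M:=q^k$. For each $c\in\mathbb F_q$, the functions

$$(u,z)\mapsto M^{-1}(-1)^{\operatorname{tr}(c\,u\cdot z+s\cdot u+t\cdot z)},\qquad s,t\in\mathbb F_q^k,\tag{19}$$

form an orthonormal basis; here $\operatorname{tr}$ is the trace to $\mathbb F_2$. Summing first over $z$ shows that bases with different $c$ have inner products $\pm1/M$. These are standard real mutually unbiased bases; compare [7]. Let $U_1$ be the spike basis. Let $U_2,\dots,U_L$ be distinct bases from (19), with $c=0$ for $U_2$.

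Choose rational unit vectors $p_1,\dots,p_L$ with pairwise inner products $-1/(L-1)$. For example, take the vertex rows of an oriented incidence matrix of the complete graph, repeat each coordinate $L-1$ times, and divide by $L-1$. Up to scaling, their only linear relation is $\sum_lp_l=0$.

Form $L$ orthonormal systems

$$A_1:=\{p_1\otimes e_x:x\in\mathcal A\},\qquad A_l:=\{p_l\otimes\psi:\psi\in U_l\}\quad(l\ge2).$$

They lie in $\mathbb R^D$, where $D=\binom L2(L-1)M^2$. Their coherence is $\mu=1/((L-1)M)$, and $D\ge\mu^{-2}$. Set

$$y:=p_1\otimes e_0,\qquad N:=LM-1=\tfrac{L}{L-1}\mu^{-1}-1.$$

The equation $\sum_lp_l\otimes f_l=y$ means that $f_1-e_0=f_2=\dots=f_L$. Hence representations of $y$ correspond to functions $f=e_0-f_1$ with $f(0)=1$ and $\operatorname{supp}f\subseteq\mathcal A\cup\{0\}$. If $f$ has $n_l$ nonzero coefficients in $U_l$, the representation has $\sum_ln_l-1$ terms.

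By Lemma 5, $n_l+n_{l'}\ge2M$ for all $l\ne l'$. Having at most $N$ terms therefore forces $n_1+n_2=2M$. Then $\operatorname{supp}f$ is a subgroup of order $M$, and the formula is satisfiable.

Conversely, let $V\subseteq\mathcal A\cup\{0\}$ be such a subgroup. Since $u\cdot z=0$ on $V$, the function $1_V$ has $M$ nonzero coefficients in every $U_l$. It gives a representation with $N$ terms.

It remains to complete the systems to bases without creating new sparse representations. Let $n$ be the least even power of $q$ with $n\ge1600D^2$, and regard $\mathbb R^D$ as a coordinate subspace of $\mathbb R^n$. Put $\xi:=\sqrt{D/n}\le\mu/40$. By (19), $\mathbb R^n$ has $L$ orthonormal bases $F_l$ whose entries and mutual inner products are all $\pm1/\sqrt n$.

Fix $l$ and view $A=A_l$ as a matrix. Let $F$ consist of equally many columns of $F_l$. Then $\|A^TF\|_2\le\xi\sqrt D\le1/2$. Define the rational matrices

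$$T:=(I-A^TF)^{-1},\qquad Q:=I-(A-F)T(A-F)^T.$$

Since $(A-F)^T(A-F)=T^{-1}+T^{-T}$, the matrix $Q$ is orthogonal. Since $(A-F)^TF=-T^{-1}$, we have $QF=A$. Thus $QF_l$ is an orthonormal basis containing $A_l$.

For any other column $\psi$ of $F_l$,

$$\|Q\psi-\psi\|_2\le4\|A^T\psi\|_2\le4\xi.$$

So each new atom has a projection of norm at most $5\xi$ on $\mathbb R^D$. Distinct new atoms have inner products of magnitude at most $9\xi$. The coherence therefore remains $\mu$.

In a representation of $y$ with at most $N$ terms, the combination of the new atoms must lie in $\mathbb R^D$. Let $\beta$ be its coefficient vector. Since $N\le2/\mu$, the squared norm of the combination is at least $(1-9\xi N)\|\beta\|_2^2\ge\frac12\|\beta\|_2^2$. Its squared projection on $\mathbb R^D$ is at most $25\xi^2N\|\beta\|_2^2\le\frac1{32}\|\beta\|_2^2$. Hence $\beta=0$, and the completion creates no new representation with at most $N$ terms.

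The construction time and $\Lambda$ are $2^{O(\sqrt v)}$. An algorithm with running time $\Lambda^{o(\log\Lambda)}$ would thus decide the formula in time $2^{o(v)}$, contradicting ETH. Finally, a solution of (2) to within a finite factor has zero residual exactly when a representation with at most $N$ terms exists. ■
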